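# Convex Parameter Recovery from Tangential Interpolations for Systems with an LFT Structure, and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the parameters of a linear time invariant system, entering through a linear fractional transformation, can be computed from tangential interpolations of its transfer function matrix. The problem becomes linear when the internal channels are all independently excited, or all observed. It is shown that partial excitation and partial observation can make up for each other. For one unknown block, an excitation index $\alpha$ and an observation index $\beta$ in $[0,1]$ are introduced. If $\alpha+\beta>1$, the parameters are globally unique, every solution of an explicit, suitably weighted linear matrix inequality returns them, and they can be computed from exact rational data in deterministic polynomial time. Given a bound on the data error, a semidefinite program then estimates them with an error linear in that bound. In contrast, for every pair of positive rationals with $\alpha+\beta\le1$, recovery is NP-hard, even if the whole transfer function matrix is known. The positive results extend to several repeated blocks under a weighted rank condition with a margin $\gamma$, the running time being polynomial in $1/\gamma$ as well. When this condition holds for normal ranks, complete frequency responses at $O(\gamma^{-2}\log m)$ generic frequencies suffice, where $m$ is the number of internal channels, whatever the state dimension.

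## I. Introduction

A tangential interpolation is the value of a transfer function matrix (TFM), or of one of its derivatives, at one point and along one input direction. Such data describe the steady-state response of a plant to a signal generator [2], and they can be estimated from slowly and irregularly sampled outputs [3]. Fitting a black-box model to them is a matter of linear algebra.

Fitting a physical model is much harder. Its unknown stiffnesses, rate constants or interconnection gains are usually collected in a matrix $P(\theta)$, which closes a loop $v=P(\theta)z$ around a known system with input $u$ and output $y$. This is a linear fractional transformation (LFT). Zhou and Li [1] asked when tangential interpolations determine $\theta$, and how to compute it. They wrote the problem as a rank constrained linear equation and proposed a nonconvex iteration, leaving convergence guarantees open.

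The available guarantees rest on conditions that make the problem essentially linear. Typically the TFM $G_{zu}$ from $u$ to $z$ has full row rank, or the TFM $G_{yv}$ from $v$ to $y$ has full column rank, or there is no internal coupling from $v$ to $z$ [3]–[6]. Beyond such cases one uses local methods, such as sequential convex programming [7]. Even uniqueness is delicate there. Hansson [8] showed that generic local identifiability of a network does not imply generic global identifiability. The rank test of [1, Corollary 1] can accept an ambiguous model, as Section VI shows. The test stated in the preprint [9, Theorem 2] for two rank deficient TFMs does not involve $G_{zu}$, so it cannot separate an identifiable plant from the same plant with $G_{zu}=0$.

This paper treats the case in which both TFMs are rank deficient and the internal coupling is arbitrary. Consider first one unknown $m_v\times m_z$ block. Roughly, $\alpha$ is the smallest fraction of any group of combinations of $z$ that the experiment excites independently. Likewise, $\beta$ is the smallest fraction of any group of directions of $v$ that it observes. The main results are as follows.

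- If $\alpha+\beta>1$, then $\theta$ is globally unique, a linear matrix inequality (LMI) with a suitable weight recovers it exactly, and it is computable in polynomial time from rational data (Theorems 1, 4 and 5). Derivative data of any order are allowed. A semidefinite program has a linear error bound at every known noise level (Theorem 7).
- For all positive rational $\alpha,\beta$ with $\alpha+\beta\le1$, recovery is NP-hard, even for stable plants whose entire TFM is given (Theorem 6).

The full rank cases are the two edges $\alpha=1$ and $\beta=1$ of the tractable triangle. For generic plants of sufficiently high order, with $m_u$ inputs and $m_y$ outputs, enough generic frequencies meet the condition as soon as
$$\frac{m_u}{m_z}+\frac{m_y}{m_v}>1 .$$
For an $m\times m$ block, just over $m/2$ actuators and $m/2$ sensors are therefore enough. The positive results are proved for general block structures under a weighted form of the condition. In its normal rank version, that condition needs only logarithmically many frequencies at a fixed margin (Theorem 2). It is also necessary and sufficient for identifiability to survive arbitrary internal coupling among copies of the plant (Theorem 3). We know of no earlier exact convex formulation or complexity threshold for this problem with both TFMs rank deficient and arbitrary coupling.

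Several ideas come from other fields. The graph of $P(\theta)$ turns out to be an optimally destabilizing subspace in the sense of quiver stability [10]. Lemma 2 is an inequality form of the operator scaling theorem of Gurvits [11]; see also the substochastic scalings in [12]. The exact algorithm uses [13], which Huszar [14] applied to quiver stability. A comparable threshold is known for robust subspace recovery [15], [16], and the hardness proof is in the spirit of Reineke's universality theorem [17].

Section II states the problem and the preliminary results. Sections III, IV and V deal with recoverability, recovery and robustness, respectively. Section VI gives two examples, and Section VII concludes. Proofs are collected in Appendix I, and the hard instances are built in Appendix II.

Throughout, $\operatorname{diag}$ and $\operatorname{col}$ denote block diagonal and vertical stacking, $\otimes$ the Kronecker product, $\dagger$ the Moore–Penrose inverse, and $\preceq$ the semidefinite order. The norms $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. FRR means full row rank, and "almost every" refers to Lebesgue measure. The rank of a rational matrix is its normal rank.

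## II. Problem Formulation and Preliminaries

Consider the real system
$$
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{xx}&B_{xv}&B_{xu}\\ C_{zx}&D_{zv}&D_{zu}\\ C_{yx}&D_{yv}&D_{yu}\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix},\qquad v=P(\theta)z, \tag{1}
$$
$$
P(\theta)=\operatorname{diag}\{I_{r_i}\otimes\Theta_i\}_{i=1}^k,\qquad \Theta_i\in\mathbb R^{p_i\times q_i}. \tag{2}
$$
A signal $a$ has dimension $m_a$, and $\theta$ lists the entries of the unknown blocks $\Theta_i$.

The affine dependence $P_0+\sum_i\theta_iP_i$ of [1] can be brought to this form by absorbing constant matrices into (1), once the origin is placed at a well-posed value. One may use one full block, repeated scalars, a repeated column $I\otimes\theta$, a repeated row $I\otimes\theta^T$, or a mixture. The results apply to each choice.

The value $\theta$ is *well-posed* if $I-P(\theta)D_{zv}$ is invertible. The closed loop then has matrices $A(\theta),B(\theta),C(\theta),D(\theta)$ and TFM $H(s,\theta)$. With $G_{ab}(s)$ the open-loop TFM from $b$ to $a$, define the *port TFMs*
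$$
U(s)=[I-G_{zv}P(\theta)]^{-1}G_{zu},\qquad Y(s)=G_{yv}[I-P(\theta)G_{zv}]^{-1}.
$$
These map $u$ to $z$ and $e$ to $y$ when the loop is closed by $v=P(\theta)z+e$.

**Definition 1** ([1]). Fix $\Xi\in\mathbb R^{m_\xi\times m_\xi}$ and $\Pi\in\mathbb R^{m_u\times m_\xi}$. Call $\theta$ *admissible* if it is well-posed and $A(\theta)$ has no eigenvalue in common with $\Xi$. Its right tangential interpolation matrix (RTIM) is
$$\Gamma(\theta)=C(\theta)X(\theta)+D(\theta)\Pi,\qquad\text{where}\quad X(\theta)\Xi=A(\theta)X(\theta)+B(\theta)\Pi .$$
The value $\theta$ is *recoverable* if no other admissible value has the same RTIM.

**Assumption 1.** The true value $\theta$ is admissible.

No prior bound on $\theta$ is assumed, and $\Xi$ may have any Jordan structure.

**Problem.** Compute $\theta$ from (1), $\Xi$, $\Pi$ and $\Gamma=\Gamma(\theta)$, or approximate it from an estimate of $\Gamma$.

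The approach is to consider all internal steady-state signals at once. Let $N$ be the degree of the minimal polynomial of $\Xi$. Let $\Omega$ be the companion matrix of that polynomial, or any real matrix similar to it, and put
$$\mathcal K=\{K\in\mathbb R^{m_\xi\times N}:\ \Xi K=K\Omega\}.$$
In the companion case, $\mathcal K$ consists of the matrices $[\xi\ \ \Xi\xi\ \cdots\ \Xi^{N-1}\xi]$. Hence $\dim\mathcal K=m_\xi$, and the columns of its elements span $\mathbb R^{m_\xi}$.

Let $\mathcal T$ be the linear space of triples $(K,X,V)$ with $K\in\mathcal K$ and
$$X\Omega=A_{xx}X+B_{xv}V+B_{xu}\Pi K .$$
Each triple has an internal output and an output error,
$$
Z=C_{zx}X+D_{zv}V+D_{zu}\Pi K,\qquad
R=C_{yx}X+D_{yv}V+D_{yu}\Pi K-\Gamma K. \tag{3}
$$
None of these objects requires knowledge of $\theta$.

**Lemma 1.** Let $\theta$ be admissible and put $E=V-P(\theta)Z$. Then $(K,X,V)\mapsto(K,E)$ is an isomorphism of $\mathcal T$ onto $\mathcal K\times\mathbb R^{m_v\times N}$. There are linear maps $\mathcal U,\mathcal C,\mathcal Y$, rational in $\theta$, such that for every $\Gamma$,
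$$Z=\mathcal UK+\mathcal CE,\qquad R=[\Gamma(\theta)-\Gamma]K+\mathcal YE .$$

Here $\mathcal UK$ and $\mathcal YE$ are the steady-state responses of $U(s)$ to $\Pi K$ and of $Y(s)$ to $E$. These maps are identified with their matrices in bases that are orthonormal for the Frobenius norm.

According to (2), the columns of $Z$ split into $n_i=Nr_i$ vectors $z_{il}\in\mathbb R^{q_i}$ on which $\Theta_i$ acts. Call these the *slots of type $i$*. The matrices $V$ and $E$ split in the same way into vectors $v_{il},e_{il}\in\mathbb R^{p_i}$. Thus the rows of $\mathcal U$ and of $\mathcal Y^T$ are divided into slots.

**Definition 2.** Let $B=\operatorname{col}\{B_{il}\}$ be any matrix with $n_i$ row slots of type $i$. For a tuple $W=(W_1,\dots,W_k)$ of constant matrices, write $W\cdot B=\operatorname{col}\{W_iB_{il}\}$. The matrix $B$ has *rates* $a=(a_1,\dots,a_k)$ if, for all real $W$,
$$\operatorname{rank}(W\cdot B)\ \ge\ \sum_i a_in_i\operatorname{rank}W_i. \tag{4}$$

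**Lemma 2.** Let all $a_i>0$, and consider the LMIs
$$
M\succeq0,\quad \Lambda_i\succeq I,\quad BMB^T\preceq\operatorname{diag}\{I_{n_i}\otimes\Lambda_i\},\quad \sum_lB_{il}MB_{il}^T\succeq a_in_i\Lambda_i. \tag{5}
$$

(a) If $B$ has rates $a'$ with $a_i'>a_i$ for all $i$, then (5) is feasible.

(b) If (5) is feasible, then (4) holds even for all complex $W$.

(c) If $B$ depends rationally on a real vector and has rates $a$ at one value of that vector, then it has rates $a$ at almost every value.

The last tool is due to Ivanyos, Qiao and Subrahmanyam.

**Lemma 3** ([13]). Let $\mathcal B$ be a matrix space given by a rational spanning set. A rational subspace $\mathcal M$ that maximizes $\dim\mathcal M-\dim\mathcal B\mathcal M$ over all real subspaces can be computed in deterministic polynomial time. Here $\mathcal B\mathcal M$ is the span of all images of $\mathcal M$ under $\mathcal B$.

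The result is stated in [13] for square matrices, and padding with zeros gives the general case. The algorithm also returns a rank certificate of optimality, which remains valid over $\mathbb R$.

## III. Recoverability of the Parameter Vector

The condition used in this paper says that, for each block, the excitation rate and the observation rate add up to more than one.

**Definition 3.** The value $\theta$ has *surplus* $\gamma>0$ with *weights* $\tau=(\tau_1,\dots,\tau_k)$ if $\mathcal U$ has rates $\tau_i+\gamma$ and $\mathcal Y^T$ has rates $1-\tau_i+\gamma$. It has *intrinsic surplus* $\gamma$ if the same holds for $U(s)$ and $Y^T(s)$, which have $r_i$ slots of type $i$.

No rate can exceed one, so $\gamma\le\tau_i\le1-\gamma$. The intrinsic surplus does not involve the experiment.

**Theorem 1.** If $\theta$ has a positive surplus, then it is recoverable.

By Lemma 2(c), a surplus and its weights that are valid at one value of $\theta$ are valid at almost every value. They can therefore be certified in advance by solving (5) at a nominal model. In two cases the weights can be eliminated.

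**Corollary 1.**

(a) For one block ($k=1$), define the *excitation index* and the *observation index* by
$$\alpha=\min_{W\ne0}\frac{\operatorname{rank}(W\cdot\mathcal U)}{n_1\operatorname{rank}W},\qquad \beta=\min_{W\ne0}\frac{\operatorname{rank}(W\cdot\mathcal Y^T)}{n_1\operatorname{rank}W}.$$
There is a positive surplus if and only if $\alpha+\beta>1$. Moreover, $\alpha>0$ and $\beta>0$ are necessary for recoverability.

(b) For scalar blocks ($p_i=q_i=1$), let the subscript $\mathcal I$ select the slots whose type lies in $\mathcal I$. There is a positive surplus if and only if, for every nonempty $\mathcal I\subseteq\{1,\dots,k\}$,
$$\operatorname{rank}\mathcal U_{\mathcal I}+\operatorname{rank}(\mathcal Y^T)_{\mathcal I}>\sum_{i\in\mathcal I}n_i .$$

In both cases the surplus can be taken to be at least $1/(2Nm_vm_z)$.

For example, suppose that the data are the complete matrices $H(\lambda_j,\theta)$ at $N$ distinct points, closed under conjugation, and that $P(\theta)$ is one unrepeated block. Then
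$$\alpha=\min_{W\neq0}\frac1N\sum_j\frac{\operatorname{rank}WU(\lambda_j)}{\operatorname{rank}W},\qquad
\beta=\min_{W\neq0}\frac1N\sum_j\frac{\operatorname{rank}Y(\lambda_j)W^T}{\operatorname{rank}W}. \tag{6}$$

Part (a) contains the full rank cases for every affine structure. If $\mathcal U$ has FRR, use the representation $I\otimes\theta$. Then $\alpha=1$, and the condition becomes $\beta>0$, which is also necessary. If $\mathcal Y^T$ has FRR, use $I\otimes\theta^T$. Part (b) is a relative of the Anderson–Rubin condition in factor analysis [18].

The next theorem bounds the amount of data independently of $m_x$.

**Theorem 2.** Let a well-posed $\theta$ have intrinsic surplus $\gamma$, and let
$$L\ \ge\ 32\,\gamma^{-2}\ln(m_v+m_z).$$
For almost every $(\omega_1,\dots,\omega_L)\in(0,\infty)^L$, the RTIM formed by the complete frequency responses $H(\mathrm j\omega_l,\theta)$ gives $\theta$ surplus $\gamma/2$, with the same weights.

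The intrinsic surplus depends only on the port TFMs, and not on the coupling from $e$ to $z$. To make precise what this costs, define an *extension of order $d$* to be any system (1)–(2) with blocks of size $dp_i\times dq_i$ and the same $r_i$, together with a well-posed value $\tilde\theta$ at which its port TFMs are $U\otimes I_d$ and $Y\otimes I_d$. One example is $d$ copies of the plant, with cross connections between the copies added to the unknowns.

**Theorem 3.** A well-posed $\theta$ has a positive intrinsic surplus if and only if, in every extension of every order, $\tilde\theta$ is the only well-posed value that produces its TFM.

This parallels the fact that the scaling bound for the structured singular value becomes exact after lifting [19]. For generic plants, a count of sensors and actuators is enough.

**Corollary 2.** Let $m_x\ge\max\{m_um_z,m_ym_v\}$. Suppose that rational numbers $a_i,b_i\in(0,1]$ satisfy
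$$\sum_ir_iq_ia_i\le m_u,\qquad \sum_ir_ip_ib_i\le m_y,\qquad a_i+b_i>1\ \text{ for all } i .$$
Then almost every choice of the matrices in (1) and of $\theta$ has intrinsic surplus $\min_i(a_i+b_i-1)/2$. Such numbers exist whenever $m_u/m_z+m_y/m_v>1$.

## IV. Parameter Recovery from RTIM

Choose a basis of $\mathcal T$, with coordinate vector $c$. By (3), there are known matrices $J_{il}$, $J_0$ and $F(\Gamma)$ such that
$$\begin{bmatrix}v_{il}\\ z_{il}\end{bmatrix}=J_{il}c,\qquad \operatorname{vec}K=J_0c,\qquad \operatorname{vec}R=F(\Gamma)c .$$
Put $J=\operatorname{col}\{J_{il}\}$. The variables are symmetric matrices $M$ and $S_i$, where $S_i$ has size $p_i+q_i$ and is partitioned according to $(v,z)$. The constraints are
$$
M\succeq0,\quad JMJ^T\preceq\operatorname{diag}\{I_{n_i}\otimes S_i\},\quad
\sum_lJ_{il}MJ_{il}^T\succeq\tau_in_iS_i,\quad S_i^{zz}\succeq I. \tag{7}
$$
Each solution yields the estimate
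$$\widehat\Theta_i=S_i^{vz}(S_i^{zz})^{-1}. \tag{8}$$
One can think of $M$ as the covariance of a family of internal signals. The constraints ask the slots of each type to share one covariance bound $S_i$, and to fill at least a fraction $\tau_i$ of it on average. With a positive surplus, signals with zero output error can do so only by lying on the graph of the true $\Theta_i$.

**Theorem 4.** Let $\theta$ have a positive surplus with weights $\tau$, and let $\Gamma=\Gamma(\theta)$. Then (7) together with $F(\Gamma)M=0$ is feasible, and every solution satisfies $\widehat\Theta_i=\Theta_i$ for all $i$.

No rank constraint or initial estimate is involved. An LMI formulation does not by itself bound the bit complexity, so that is proved separately, by an algorithm that also needs no weights.

**Theorem 5.** There is a deterministic algorithm with the following property. Suppose that the matrices in (1), $\Xi$, $\Pi$ and $\Gamma=\Gamma(\theta)$ are rational, and that $\theta$ has surplus $\gamma$. Without being given $\gamma$ or $\tau$, the algorithm returns $\theta$ exactly, in time polynomial in the input length and $1/\gamma$. In the two cases of Corollary 1, the time is polynomial in the input length alone.

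The threshold $\alpha+\beta=1$ cannot be lowered.

**Theorem 6.** Fix positive rationals $\alpha_0,\beta_0$ with $\alpha_0+\beta_0\le1$. From any finite system of rational quadratic equations in $\eta\in\mathbb R^d$, one can construct in polynomial time

- a plant with one unrepeated square block, $D_{zv}=0$, $m_u=\alpha_0m_z$ and $m_y=\beta_0m_v$;
- a pair $(\Xi,\Pi)$ and an injective linear map $\eta\mapsto\theta(\eta)$,

such that the following are equivalent:

(a) $\theta=\theta(\eta)$ for a real solution $\eta$;

(b) $\theta$ is admissible and $\Gamma(\theta)=0$;

(c) $H(s,\theta)\equiv0$.

At each such $\theta$, the matrix $A(\theta)$ is Hurwitz, $\alpha=\alpha_0$ and $\beta=\beta_0$.

Consequently, suppose that a polynomial time algorithm finds a matching parameter value whenever rational data come from a stable plant with these indices. Then $\mathrm P=\mathrm{NP}$, whether the data are the RTIM or the whole TFM. If the algorithm is only required to work when the matching value is unique, then $\mathrm{NP}=\mathrm{RP}$.

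Thus the set of matching values is a single point above the line $\alpha+\beta=1$. On the line, it can already be the solution set of an arbitrary quadratic system.

## V. Robustness of the Parameter Recovery Procedure

Suppose now that only $\widehat\Gamma$ and a bound $\delta\ge\|\widehat\Gamma-\Gamma(\theta)\|_2$ are known. The constraints (7) do not contain $\Gamma$. They are kept, and the equality in Theorem 4 is replaced by minimization of the linear cost
$$f(M)=\operatorname{tr}\big[F(\widehat\Gamma)MF(\widehat\Gamma)^T\big]+\delta^2\operatorname{tr}\big[J_0MJ_0^T\big]. \tag{9}$$

Let $\theta$ have surplus $\gamma$ with weights $\tau$. By Lemma 2(a), the LMIs (5) have a solution $(M_u,\Lambda^u_i)$ for $B=\mathcal U$ and $a_i=\tau_i$. They also have a solution $(M_y,\Lambda_i^y)$ for $B=\mathcal Y^T$ and $a_i=1-\tau_i+\gamma/2$. Put
$$\kappa_u=\operatorname{tr}M_u,\qquad\kappa_y=\|M_y\|_2 .$$

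**Theorem 7.** Under these assumptions, (7) is feasible. For all $\delta,\varepsilon\ge0$, every solution of (7) whose cost (9) is within $\varepsilon$ of the infimum satisfies
$$\|P(\widehat\theta)-P(\theta)\|_F^2\ \le\ \frac{4\kappa_y}{\gamma N}\,\big(2\kappa_u\delta^2+\varepsilon\big).$$

The robustness analysis in [1] is of first order and concerns the global minimizer of a nonconvex problem. The present bound has no remainder term, holds for errors of any size, and concerns a convex program. Its constants reflect the conditioning of $\mathcal U$ and $\mathcal Y$ and may be large, but they do not involve the coupling $\mathcal C$.

## VI. Examples

**Example 1.** Take $A_{xx}=0$, $B_{xv}=-I_2$, $C_{zx}=I_2$, $B_{xu}=C_{yx}^T=[1\ \ 1]^T$, no feedthrough, and $P(\theta)=\operatorname{diag}\{\theta_1,\theta_2\}$ with distinct positive entries. Then
$$H(s,\theta)=\frac1{s+\theta_1}+\frac1{s+\theta_2},$$
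and no data can distinguish $(\theta_1,\theta_2)$ from $(\theta_2,\theta_1)$.

Let $\Xi=\operatorname{diag}\{1,2\}$ and $\Pi=[1\ \ 1]$. In Corollary 1(b), the inequality is strict for each single parameter and is an equality for the pair. Strictness therefore cannot be dropped.

On the other hand, $X(\theta)=[1/(\theta_i+j)]_{i,j}$ and $B_{xv}$ are invertible, so the second test of [1, Corollary 1] declares $\theta$ recoverable. That test excludes only competing values with the same matrix $X(\theta)$.

**Example 2.** Let $P(\theta)$ be a full $3\times3$ block, and let $m_u=m_y=2$. Both $G_{zu}$ and $G_{yv}$ are then rank deficient. Take
$$\Xi=\operatorname{diag}\{I_2,2I_2,3I_2\},\qquad \Pi=[I_2\ \ I_2\ \ I_2],\qquad \Omega=\operatorname{diag}\{1,2,3\}.$$
Suppose that $A_{xx}$ is Hurwitz and $G_{zu}(j)=G_{yv}(j)^T=U_j$, where $U_j$ is $I_3$ with column $j$ deleted. The TFMs $G_{zv}$ and $G_{yu}$ are otherwise arbitrary.

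Since $U_jU_j^T\preceq I$ and $\sum_jU_jU_j^T=2I$, the LMIs (5) hold at $\theta=0$ with $M=I_6$, $\Lambda=I_3$ and $a=2/3$. Hence $\alpha=\beta=2/3$ there, and at almost every $\theta$. With $\tau=1/2$, Theorem 4 recovers almost every value of the nine parameters from twelve numbers.

At $\theta=0$ one has $\gamma=1/6$, $\kappa_u=6$ and $\kappa_y=1$. For $\varepsilon\le\delta^2/2$, Theorem 7 bounds the error by $10\delta$, however strong the coupling $G_{zv}$ is.

## VII. Concluding Remarks

Recovery of one LFT block from tangential interpolations is convex and polynomial when the excitation and observation indices sum to more than one. It is NP-hard for all other positive rational indices. The positive results hold for general block structures under the surplus condition.

The scope of these results has limits. A surplus requires the numbers of sensors and actuators to be comparable with the ranks of the unknown blocks. In particular, single-input single-output plants are covered only in the full rank cases. Theorem 6 is a worst-case statement, and particular families below the threshold may still be tractable. Nothing is claimed about the convergence of the iteration in [1]. It remains open whether generic plants below the threshold admit an efficient algorithm, and how to choose $(\Xi,\Pi)$ so that the constants in Theorem 7 are small.

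## Appendix I: Proof of Some Technical Results

**Proof of Lemma 1.** By well-posedness, the equation $V=P(\theta)Z+E$ determines $V$ linearly from $(K,X,E)$. The equation defining $\mathcal T$ then becomes
$$X\Omega=A(\theta)X+B(\theta)\Pi K+B_{xv}[I-P(\theta)D_{zv}]^{-1}E .$$
The spectra of $A(\theta)$ and $\Omega$ are disjoint. So this Sylvester equation has a unique solution, which is linear in $(K,E)$ and rational in $\theta$. For $E=0$ the solution is $X(\theta)K$, and then $R=[\Gamma(\theta)-\Gamma]K$. $\Diamond$

**Proof of Lemma 2.** (a) Consider the linear map that sends symmetric $(M,\Lambda_i)$ to the tuple
$$\Big(M,\ \ \operatorname{diag}\{I\otimes\Lambda_i\}-BMB^T,\ \ \sum_lB_{il}MB_{il}^T-a_in_i\Lambda_i\ \ (1\le i\le k)\Big).$$
If some image consists of positive definite matrices, then all $\Lambda_i\succ0$, and rescaling gives (5).

Otherwise, by the separation theorem, the range is orthogonal to a nonzero tuple $(C_0,C,Q_i)$ of positive semidefinite matrices. Let $C_{il}$ be the diagonal blocks of $C$. Comparing the coefficients of $\Lambda_i$ and of $M$ gives
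$$\sum_lC_{il}=a_in_iQ_i,\qquad B^T\big(C-\operatorname{diag}\{I\otimes Q_i\}\big)B=C_0 .$$
If all $Q_i$ vanished, so would $C$ and $C_0$. Hence $Q_i=W_i^TW_i$ for a nonzero tuple of FRR matrices $W_i$, some possibly empty. Put $\mathbf W=\operatorname{diag}\{I_{n_i}\otimes W_i\}$.

Since $C\succeq0$, the first identity shows that $C$ vanishes on $\ker\mathbf W$. Thus $C=\mathbf W^TC'\mathbf W$ with $C'\succeq0$, and the same identity gives $\operatorname{tr}C'=\sum_ia_in_i\operatorname{rank}W_i$. The second identity says that $x^TC'x\ge x^Tx$ on the range of $\mathbf WB$. Therefore
$$\sum_ia_in_i\operatorname{rank}W_i=\operatorname{tr}C'\ge\operatorname{rank}(W\cdot B)\ge\sum_ia_i'n_i\operatorname{rank}W_i,$$
a contradiction.

(b) Only the row spaces of the $W_i$ matter, so assume $W_i\Lambda_iW_i^*=I$. The matrix $(W\cdot B)M(W\cdot B)^*$ then lies between $0$ and $I$. Its rank is at least its trace, which is at least $\sum_ia_in_i\operatorname{rank}W_i$.

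(c) Apply (a) and (b) with rates increasing to $a$. This shows that (4) holds for all complex $W$ at the given point $t_0$.

Now let the variable $t$ be complex and avoid the poles of $B$. For fixed ranks of the $W_i$, failure of (4) is a Zariski closed condition on $t$ and on the row spaces of the $W_i$. These row spaces range over a product of Grassmannians, which is projective. So the projection of the failure set to the variable $t$ is Zariski closed. The finite union of these projections omits $t_0$, and hence lies in the zero set of a nonzero polynomial. $\Diamond$

**Proof of Theorem 1.** Let $\Gamma=\Gamma(\theta)$, and let $\mathcal L\subseteq\mathcal T$ be the subspace on which $R=0$. For a tuple $\mathcal V$ of subspaces $\mathcal V_i\subseteq\mathbb R^{p_i+q_i}$, let $\mathcal L(\mathcal V)$ consist of the elements of $\mathcal L$ with $(v_{il},z_{il})\in\mathcal V_i$ for all $i,l$.

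Put $Q_i=[I\ \ {-\Theta_i}]$, and let $\mathcal G_i=\ker Q_i$ be the graph of $\Theta_i$. By Lemma 1, $\dim\mathcal L(\mathcal G)=m_\xi$.

Given $\mathcal V$, choose $W_i$ with kernel $\{z:(\Theta_iz,z)\in\mathcal V_i\}$, and choose $W_i'$ whose rows form a basis of $Q_i\mathcal V_i$. Let $w_i$ and $w_i'$ be their ranks. Then $\dim\mathcal V_i=q_i-w_i+w_i'$, and $\mathcal V=\mathcal G$ if and only if all $w_i$ and $w_i'$ vanish.

Consider the map that sends an element of $\mathcal L(\mathcal V)$ to its $E$. By Lemma 1, its kernel has dimension $m_\xi-\operatorname{rank}(W\cdot\mathcal U)$. Every $E$ in its image satisfies $e_{il}\in Q_i\mathcal V_i$ and $\mathcal YE=0$. So the image has dimension at most $\sum_in_iw_i'-\operatorname{rank}(W'\cdot\mathcal Y^T)$. Adding these and using the rates gives
$$
\dim\mathcal L(\mathcal V)\ \le\ m_\xi+\sum_in_i\tau_i(\dim\mathcal V_i-q_i)-\gamma\sum_in_i(w_i+w_i'). \tag{A1}
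$$

Suppose that an admissible $\theta'$ has RTIM $\Gamma$, and let $\mathcal V_i$ be the graphs of its blocks. Then $\dim\mathcal V_i=q_i$, and Lemma 1 applied at $\theta'$ gives $\dim\mathcal L(\mathcal V)=m_\xi$. By (A1), $\mathcal V=\mathcal G$, so $\theta'=\theta$. $\Diamond$

**Proof of Corollary 1.** (a) The indices are the largest possible rates, so a surplus forces $\alpha+\beta>1$. Conversely, take $\tau=(1+\alpha-\beta)/2$ and $\gamma=(\alpha+\beta-1)/2$. The number $\alpha+\beta-1$ is a fraction with denominator at most $n_1p_1q_1\le Nm_vm_z$, which gives the bound on $\gamma$.

If $\alpha=0$ or $\beta=0$, there are nonzero row vectors $W,W'$ with $W\cdot\mathcal U=0$ or $W'\cdot\mathcal Y^T=0$. For small $\epsilon\neq0$, the block $\Theta_1+\epsilon W'^TW$ defines an admissible value $\theta'$. In the first case, the elements of $\mathcal T$ with $E=0$ also satisfy $V=P(\theta')Z$. In the second case, those with $V=P(\theta')Z$ satisfy $\mathcal YE=0$. Either way, Lemma 1 gives $\Gamma(\theta')=\Gamma(\theta)$.

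(b) Necessity follows by adding the two rate inequalities. For sufficiency, note that both ranks are monotone submodular functions of $\mathcal I$ that vanish on the empty set. For such a function $\rho$, its polymatroid is $\{x\ge0:\sum_{i\in\mathcal I}x_i\le\rho(\mathcal I)\text{ for all }\mathcal I\}$. The polymatroid of a sum of two such functions is the sum of their polymatroids [21, Theorem 44.6].

Put $\gamma=1/(2Nm_v)$. Ranks are integers, so the vector with entries $n_i(1+2\gamma)$ lies in the polymatroid of the sum. It therefore splits as $n_ia_i+n_ib_i$, where $a$ and $b$ are rates of $\mathcal U$ and $\mathcal Y^T$. Take $\tau_i=a_i-\gamma$. $\Diamond$

**Proof of Theorem 2.** Let $B(\omega)$ be the real matrix that represents $U(\mathrm j\omega)$ on real and imaginary parts. It has $2r_i$ slots of type $i$ and is rational in $\omega$. For complete responses at distinct positive frequencies, $\mathcal U$ equals $\operatorname{diag}\{B(\omega_l)\}$ up to changes of basis that preserve rates. By Lemma 2(c), it suffices to find one $L$-tuple, with repetitions allowed, for which this matrix has rates $\tau_i+\gamma/2$. The argument for $\mathcal Y^T$ is identical.

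Start with $L_0>4m_x/\gamma$ distinct positive frequencies such that no $\mathrm j\omega_l$ is an eigenvalue of $A(\theta)$. Fix $W\neq0$, and take a nonzero minor of $W\cdot U(s)$ of maximal order. Its product with $\det(sI-A(\theta))$ is a polynomial of degree at most $m_x$. At $\mathrm j\omega_l$ this polynomial vanishes to an order at least equal to the drop in rank there. The drops therefore sum to at most $m_x$. So $\operatorname{diag}\{B(\omega_l)\}_{l=1}^{L_0}$ has rates $\tau_i+\gamma-m_x/L_0$.

Apply Lemma 2(a) with $a_i=\tau_i+3\gamma/4$. Multiply each slot of type $i$ by $\Lambda_i^{-1/2}$, which does not change rates, so that now $\Lambda_i=I$. Let $O_l$ be the orthogonal projector onto the range of the scaled $B(\omega_l)$. The matrix $BMB^T$ in (5) is at most $I$, and its range lies in that of $\operatorname{diag}\{O_l\}$. Hence $BMB^T\preceq\operatorname{diag}\{O_l\}$.

Let $X_{li}$ be the average of the $2r_i$ diagonal blocks of type $i$ in $O_l$. Then
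$$0\preceq X_{li}\preceq I,\qquad \frac1{L_0}\sum_lX_{li}\succeq(\tau_i+3\gamma/4)I .$$

The matrix Chernoff inequality [22, Theorem 1.1] has the following consequence. Take $L$ independent copies of a random $q\times q$ matrix that lies between $0$ and $I$ and has mean at least $\mu I$. For $0<\epsilon\le\mu$, their average fails to be at least $(\mu-\epsilon)I$ with probability at most $qe^{-L\epsilon^2/2}$.

Draw $L$ indices $l$ independently and uniformly, and take $\epsilon=\gamma/4$. The total failure probability over all types is at most $m_ze^{-L\gamma^2/32}<1$. So some sample satisfies (5) with $\Lambda_i=I$, with $a_i=\tau_i+\gamma/2$, and with $BMB^T$ the block diagonal matrix of the sampled projectors. Lemma 2(b) finishes the proof. $\Diamond$

**Proof of Theorem 3.** Suppose that $\theta$ has a positive intrinsic surplus, and let $\tilde W$ be a test tuple for $U\otimes I_d$. Group the columns of each $\tilde W_i$ by copy, and row reduce it to block triangular form with FRR diagonal blocks $W_i^{(1)},\dots,W_i^{(d)}$. Their ranks add up to $\operatorname{rank}\tilde W_i$.

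After a permutation, $\tilde W\cdot(U\otimes I_d)$ is block triangular with diagonal blocks $W^{(t)}\cdot U$. So $U\otimes I_d$ has the rates of $U$, and the same holds for $Y^T\otimes I_d$. Every extension thus has a positive intrinsic surplus. Given a second value with the same TFM, choose frequencies by Theorem 2 for which both values are admissible. Theorem 1 shows that the values coincide.

Conversely, suppose that there is no positive intrinsic surplus. Then no $\tau\in\mathbb R^k$ satisfies
$$\sum_ir_i\tau_i\operatorname{rank}W_i<\operatorname{rank}(W\cdot U),\qquad \sum_ir_i(1-\tau_i)\operatorname{rank}W_i'<\operatorname{rank}(W'\cdot Y^T)$$
for all nonzero $W,W'$. There are only finitely many distinct inequalities here, and their coefficients are integers. By the theorem of the alternative, some nontrivial nonnegative integer combination of them eliminates $\tau$ and is false.

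List the tuples in this combination with their multiplicities, taking all their matrices of FRR. Assign the tuples $W$ to different copies, do the same for the tuples $W'$, and form direct sums. For some $d$, this gives FRR tuples $\tilde W,\tilde W'$ such that $\tilde W_i$ and $\tilde W_i'$ have the same number $h_i$ of rows, and
$$\operatorname{rank}\mathbf W(U\otimes I_d)+\operatorname{rank}(Y\otimes I_d)\mathbf S\ \le\ h:=\sum_ir_ih_i,\qquad h>0 .$$
Here $\mathbf W=\operatorname{diag}\{I_{r_i}\otimes\tilde W_i\}$ and $\mathbf S=\operatorname{diag}\{I_{r_i}\otimes\tilde W_i'^T\}$.

Proper rational functions form a principal ideal domain. Hence there is a biproper $h\times h$ matrix $Q_1$ that compresses $\mathbf W(U\otimes I_d)$ into as many leading rows as its rank. Similarly, a biproper $Q_2$ compresses $(Y\otimes I_d)\mathbf S$ into as many trailing columns as its rank. With $Q=Q_2Q_1$, the rank inequality gives
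$$(Y\otimes I_d)\,\mathbf SQ\mathbf W\,(U\otimes I_d)\equiv0 .$$

Take any realization of
$$G_{zu}=U\otimes I_d,\quad G_{yv}=Y\otimes I_d,\quad G_{yu}=0,\quad G_{zv}=\mathbf W^\dagger(I-Q^{-1})\mathbf S^\dagger .$$
With $\tilde\theta=0$, this is an extension. The nonzero matrix $P'=\mathbf S\mathbf W$ has the required block structure. It is well-posed because $I-\mathbf WG_{zv}\mathbf S=Q^{-1}$ is biproper. Finally, $P'(I-G_{zv}P')^{-1}=\mathbf SQ\mathbf W$, so $P'$ and $0$ produce the same TFM. $\Diamond$

**Proof of Corollary 2.** The polytope $\{x\in[0,1]^{m_z}:\sum_jx_j\le m_u\}$ has 0–1 vertices. By Carathéodory's theorem, $\operatorname{diag}\{a_iI_{r_iq_i}\}$ is a rational convex combination of diagonal 0–1 matrices $U_lU_l^T$, where $U_l\in\mathbb R^{m_z\times m_u}$ and $l=0,\dots,m_z$.

Choose $G_{zu}(s)=D+\sum_{c=1}^{m_z}C_c/(s+c)$ with $G_{zu}(l)=U_l$. This needs $m_um_z$ states, and any further states can be taken stable and disconnected. Form the block diagonal matrix of the $U(l)$, repeating each in proportion to its weight. For this plant and $\theta=0$, it satisfies (5) with $M=I$ and $\Lambda_i=I$.

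By Lemma 2(b) and (c), it has rates $a$ for almost every plant and $\theta$. A normal rank is at least the rank at any point, so $U(s)$ has rates $a$. In the same way, $Y^T(s)$ has rates $b$. Take $\gamma=\min_i(a_i+b_i-1)/2$ and $\tau_i=a_i-\gamma$. For the last statement, use $a_i=\min\{1,m_u/m_z\}$ and $b_i=\min\{1,m_y/m_v\}$. $\Diamond$

**Proof of Theorems 4 and 7.** Write $\Gamma=\Gamma(\theta)$. By (3), for every $c$,
$$\|F(\widehat\Gamma)c-F(\Gamma)c\|_2\le\delta\|J_0c\|_2. \tag{A2}$$

*A feasible point of small cost.* Let $T$ map the coordinates of $K\in\mathcal K$ to those of the element of $\mathcal T$ with that $K$ and with $E=0$. Then $F(\Gamma)T=0$, the matrix $J_0T$ is an isometry, and $J_{il}T=\operatorname{col}\{\Theta_i,I\}\,\mathcal U_{il}$. By (5), the matrices
$$M^\star=TM_uT^T,\qquad S_i^\star=\begin{bmatrix}\Theta_i\\ I\end{bmatrix}\Lambda_i^u\begin{bmatrix}\Theta_i\\ I\end{bmatrix}^T$$
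satisfy (7), and $F(\Gamma)M^\star=0$. By (A2), $f(M^\star)\le2\kappa_u\delta^2$.

*A bound at every feasible point.* Let $(M,S_i)$ satisfy (7). Put $Q_i=[I\ \ {-\Theta_i}]$ and $\mathbf Q=\operatorname{diag}\{I_{n_i}\otimes Q_i\}$, and define
$$\Phi_i=Q_iS_iQ_i^T\succeq0,\qquad \mathbf A=\mathbf QJMJ^T\mathbf Q^T,\qquad \mathbf B=\mathcal Y^TM_y\mathcal Y .$$
By (7), $\mathbf A\preceq\mathbf\Phi:=\operatorname{diag}\{I\otimes\Phi_i\}$, and the diagonal blocks of type $i$ of $\mathbf A$ sum to at least $\tau_in_i\Phi_i$. By (5), $\mathbf B\preceq\mathbf\Lambda:=\operatorname{diag}\{I\otimes\Lambda_i^y\}$, and the corresponding sum for $\mathbf B$ is at least $(1-\tau_i+\gamma/2)n_i\Lambda^y_i$. Hence
$$0\le\operatorname{tr}\big[(\mathbf\Phi-\mathbf A)(\mathbf\Lambda-\mathbf B)\big]\le\operatorname{tr}(\mathbf A\mathbf B)-\frac\gamma2\sum_in_i\operatorname{tr}(\Phi_i\Lambda_i^y).$$

By Lemma 1, $\mathcal Y\mathbf QJ=F(\Gamma)$. Together with (A2), this gives
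$$\operatorname{tr}(\mathbf A\mathbf B)\le\kappa_y\operatorname{tr}\big[F(\Gamma)MF(\Gamma)^T\big]\le2\kappa_yf(M).$$

On the other hand,
$$\Phi_i=\big[S_i^{vv}-S_i^{vz}(S_i^{zz})^{-1}S_i^{zv}\big]+(\widehat\Theta_i-\Theta_i)S_i^{zz}(\widehat\Theta_i-\Theta_i)^T .$$
The bracket is positive semidefinite because $S_i\succeq0$. Since $S_i^{zz}\succeq I$ and $\Lambda_i^y\succeq I$, it follows that $\operatorname{tr}(\Phi_i\Lambda_i^y)\ge\|\widehat\Theta_i-\Theta_i\|_F^2$. Therefore
$$N\,\|P(\widehat\theta)-P(\theta)\|_F^2=\sum_in_i\|\widehat\Theta_i-\Theta_i\|_F^2\le\frac{4\kappa_y}\gamma f(M).$$
This proves Theorem 7. Theorem 4 is the case $\widehat\Gamma=\Gamma$, $\delta=0$ and $f(M)=0$. $\Diamond$

**Proof of Theorem 5.** Use the notation of the proof of Theorem 1, with the companion choice of $\Omega$. A rational basis of $\mathcal L$ is obtained by linear algebra.

*Step 1: a maximization oracle.* Let $t_i=g_i/g$, with integers $g_i\ge0$ and $g\ge1$. We maximize
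$$\psi_t(\mathcal V)=\dim\mathcal L(\mathcal V)-\sum_it_i\dim\mathcal V_i$$
in time polynomial in the input length, $g$ and the $g_i$.

Let $\mathcal B$ be the space of maps from $\mathcal L^g$ to $\bigoplus_i(\mathbb R^{p_i+q_i})^{g_i}$ spanned by the following maps: take one component, apply one $J_{il}$, and put the result into one component of type $i$.

For $\mathcal M\subseteq\mathcal L^g$, let $\mathcal L_0$ be the span of all components of its vectors, and put $\mathcal V_i=\sum_lJ_{il}\mathcal L_0$. Then $\mathcal B\mathcal M=\bigoplus_i\mathcal V_i^{g_i}$ and $\mathcal M\subseteq\mathcal L(\mathcal V)^g$. So
$$\dim\mathcal M-\dim\mathcal B\mathcal M\le g\,\psi_t(\mathcal V).$$
Conversely, for any $\mathcal V$, the choice $\mathcal M=\mathcal L(\mathcal V)^g$ makes the left side at least $g\psi_t(\mathcal V)$. Hence the subspace from Lemma 3 yields a maximizer of $\psi_t$.

*Step 2: finding weights.* Let $\mathcal V$ maximize $\psi_t$. Put $h_i=\dim\mathcal V_i-q_i$ and $t_i^\star=n_i\tau_i$. From $\psi_t(\mathcal V)\ge\psi_t(\mathcal G)$ and (A1),
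$$(t^\star-t)^Th\ \ge\ \gamma\sum_in_i(w_i+w_i')\ \ge\ \gamma\|h\|_1 .$$
If $h=0$, then $\mathcal V=\mathcal G$, and $\theta$ is read off. Otherwise make the perceptron update $t\leftarrow\max\{0,\,t+h/g\}$, entrywise.

Put $m=m_v+m_z$, so that $\|h\|_2^2\le m\|h\|_1$. Taking the maximum with zero does not increase the distance to $t^\star\ge0$. If $g\ge m/\gamma$, the update therefore lowers $\|t^\star-t\|_2^2$ by at least
$$\frac{2\gamma\|h\|_1}g-\frac{m\|h\|_1}{g^2}\ \ge\ \frac m{g^2}.$$
Since $\|t^\star\|_2\le Nm$, a run started at $t=0$ stops after at most $N^2mg^2$ updates.

Run this procedure for $g=1,2,4,\dots$, allowing that many updates in each run. The $g_i$ change by at most $m$ per update, so every oracle call has polynomial size. A run with $g\le2m/\gamma$ succeeds, and any run that reaches $h=0$ returns the true value. The last statement of the theorem follows from Corollary 1. $\Diamond$

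## Appendix II: System Matrices for the Hard Instances

**Proof of Theorem 6.** Write $\alpha_0=\mu/\nu$ and $\beta_0=\mu'/\nu$ with positive integers satisfying $\mu+\mu'\le\nu$. Put $n=d+1$.

*Step 1: quadratic equations as Riccati equations.* For a quadruple $\Psi=(\Psi_{vv},\Psi_{vz},\Psi_{zv},\Psi_{zz})$ of $n\times n$ matrices, define
$$\mathcal R_\Psi(\Phi',\Phi)=\Psi_{vv}\Phi+\Psi_{vz}-\Phi'\Psi_{zv}\Phi-\Phi'\Psi_{zz}.$$
Split the rows of $\Phi$ as $1+d$ and its columns as $d+1$. Form a list of quadruples as follows.

1. Include the zero quadruple, and the quadruple $(I,0,0,I)$. For the latter, $\mathcal R_\Psi=\Phi-\Phi'$.

2. Include $(\operatorname{diag}\{1,0_d\},0,0,\operatorname{diag}\{I_d,0\})$. Here $\mathcal R_\Psi(\Phi,\Phi)=0$ says that $\Phi=\operatorname{diag}\{\zeta^T,\eta\}$ for some $\zeta,\eta\in\mathbb R^d$.

3. For an equation $\zeta^TQ\eta+\zeta^Ta=b^T\eta+b_0$, take the quadruple whose four matrices vanish outside their upper right blocks, these blocks being $b^T$, $b_0$, $Q$ and $a$, respectively. For $\Phi$ as in item 2, $\mathcal R_\Psi(\Phi,\Phi)=0$ is exactly this equation. Include such quadruples for the equations $\zeta_i=\eta_i$ and for the given quadratic equations.

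Thus $\mathcal R_\Psi(\Phi',\Phi)=0$ for the whole list if and only if $\Phi'=\Phi=\Phi(\eta):=\operatorname{diag}\{\eta^T,\eta\}$ for a solution $\eta$. Define $\theta(\eta)$ by $P=I_\nu\otimes\Phi(\eta)$.

*Step 2: the plant.* Enumerate as $(T_j,\Psi^j,c_j)$, $j=1,\dots,N$, all triples of a $\nu\times\nu$ permutation matrix, a quadruple from the list, and an index in $\{2,\dots,\nu\}$. Since $\nu$ is fixed, $N$ is polynomial. The strictly proper functions
$$\varphi_j(s)=\Big(\frac{j+1}{s+1}\Big)^N\prod_{l\ne j}\frac{s-l}{j-l}$$
equal one at $s=j$ and zero at the other points of $\{1,\dots,N\}$. Let $\mathbf e_c$ be the unit vectors of $\mathbb R^\nu$, and put
$$T(s)=\sum_j\varphi_j(s)T_j,\qquad \mathbf\Psi_{ab}(s)=\sum_j\varphi_j(s)\,\mathbf e_{c_j}\mathbf e_1^T\otimes\Psi^j_{ab}.$$
Because $c_j\ne1$, the product of any two of the $\mathbf\Psi_{ab}$ vanishes, even with a block diagonal matrix between them.

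Let $u_0(s)$ consist of the first $\mu$ columns of $T(s)$, and $y_0(s)$ of the last $\mu'$ rows of its adjugate. Then $y_0u_0\equiv0$, because $\mu+\mu'\le\nu$. Put $U_0=u_0\otimes I_n$ and $Y_0=y_0\otimes I_n$, and define
$$G_{zv}=-\mathbf\Psi_{zv},\quad G_{zu}=(I-\mathbf\Psi_{zz})U_0,\quad G_{yv}=Y_0(I+\mathbf\Psi_{vv}),\quad G_{yu}=Y_0\mathbf\Psi_{vz}U_0 .$$
All entries are polynomials in $1/(s+1)$ of degree at most $(\nu+1)N$, with coefficients of polynomial bit length. Chains of first order lags give a realization of polynomial size, in which $D_{zv}=0$ and $-1$ is the only eigenvalue of $A_{xx}$.

Take $\Xi=\operatorname{diag}\{jI_{m_u}\}_{j=1}^N$ and $\Pi=[I\ \cdots\ I]$. Then $\Gamma(\theta)=[H(1,\theta)\ \cdots\ H(N,\theta)]$ for admissible $\theta$.

*Step 3: the matching values.* Recall that $\det(sI-A(\theta))=\det(sI-A_{xx})\det(I-G_{zv}P)$. Assume (b) or (c).

At a point $j$ with $\Psi^j=0$, we have $G_{zv}(j)=0$. So $j$ is not an eigenvalue of $A(\theta)$, and $0=H(j,\theta)=Y_0(j)PU_0(j)$. Up to sign, this is the submatrix of $P$ on $\mu'$ block rows and a disjoint set of $\mu$ block columns. Since all permutations occur, $P=\operatorname{diag}\{\Phi_1,\dots,\Phi_\nu\}$.

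For every block diagonal $P$, the matrix $G_{zv}P$ is nilpotent. Hence $-1$ is the only eigenvalue of $A(\theta)$, and $\theta$ is admissible. Direct multiplication gives
$$U=(I-\mathbf\Psi_{zv}P-\mathbf\Psi_{zz})U_0,\qquad Y=Y_0(I+\mathbf\Psi_{vv}-P\mathbf\Psi_{zv}), \tag{A3}$$
$$H=Y_0\Big[P+\sum_j\varphi_j\,\mathbf e_{c_j}\mathbf e_1^T\otimes\mathcal R_{\Psi^j}(\Phi_{c_j},\Phi_1)\Big]U_0. \tag{A4}$$

Given $\Psi$ and $c$, evaluate (A4) at a point $j$ with $(\Psi^j,c_j)=(\Psi,c)$ whose permutation selects block column $1$ and block row $c$. This yields $\mathcal R_\Psi(\Phi_c,\Phi_1)=0$. By Step 1, (a) follows.

Conversely, under (a), formula (A4) reduces to $H=(y_0u_0)\otimes\Phi(\eta)\equiv0$. This gives (b) and (c).

*Step 4: the indices.* Consider the $\nu!$ points that share one pair $(\Psi,c)$. By (A3), at these points $U(j)=CU_0(j)$ for one invertible matrix $C$. The average of $U_0(j)U_0(j)^T$ over them is $(\mu/\nu)I$.

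Given $W$, we may assume that $WC$ has orthonormal rows. Each $WCU_0(j)$ is then a contraction, so its rank is at least its squared Frobenius norm. The average rank is therefore at least $(\mu/\nu)\operatorname{rank}W$, with equality for $W=I$. By (6), $\alpha=\alpha_0$. The same argument gives $\beta=\beta_0$.

*Step 5: hardness.* A 3-CNF formula is encoded by the equations $\eta_i^2=\eta_i$, together with $w=(1-\ell_1)(1-\ell_2)$ and $w(1-\ell_3)=0$ for each clause with literals $\ell_1,\ell_2,\ell_3$. Here $w$ is a new variable for each clause. Real solutions correspond one to one to satisfying assignments.

Run the supposed algorithm on the resulting instance for its polynomial time bound, and check its output. This decides satisfiability, so $\mathrm P=\mathrm{NP}$. If the algorithm works only when the matching value is unique, it still solves formulas with exactly one satisfying assignment. By the Valiant–Vazirani theorem [20], this implies $\mathrm{NP}=\mathrm{RP}$. $\Diamond$

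## References

[1] T. Zhou and Y. Li, Parameter recovery from tangential interpolations for systems with an LFT structure, arXiv:2511.06011, 2025.

[2] A. Astolfi, Model reduction by moment matching for linear and nonlinear systems, *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[3] T. Zhou, Identification of LFT structured descriptor systems with slow and non-uniform sampling, arXiv:2407.00629, 2024.

[4] T. Zhou, Structure identifiability of an NDS with LFT parametrized subsystems, arXiv:2005.13429, 2020.

[5] T. Zhou, Frequency domain identifiability and sloppiness of descriptor systems with an LFT structure, arXiv:2206.10814, 2022.

[6] H. J. van Waarde, P. Tesi and M. K. Camlibel, Topology identification of heterogeneous networks: identifiability and reconstruction, *Automatica*, vol. 123, 2021.

[7] C. Yu, L. Ljung and M. Verhaegen, Identification of structured state-space models, *Automatica*, vol. 90, 2018.

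[8] A. Hansson, Generic local identifiability does not imply generic global identifiability in linear dynamic networks, arXiv:2610.18228, 2026.

[9] T. Zhou and K. Yin, Global structure identifiability and reconstructibility of an NDS with descriptor subsystems, arXiv:2107.01124, 2021.

[10] A. D. King, Moduli of representations of finite dimensional algebras, *Quarterly Journal of Mathematics*, vol. 45, 1994.

[11] L. Gurvits, Classical complexity and quantum entanglement, *Journal of Computer and System Sciences*, vol. 69, 2004.

[12] C. Franks, T. Soma and M. X. Goemans, Shrunk subspaces via operator Sinkhorn iteration, arXiv:2207.08311, 2022.

[13] G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, Constructive non-commutative rank computation is in deterministic polynomial time, *Computational Complexity*, vol. 27, 2018.

[14] A. Huszar, Non-commutative rank and stability of quiver representations, arXiv:2111.00039, 2021.

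[15] M. Hardt and A. Moitra, Algorithms and hardness for robust subspace recovery, *Proceedings of the Conference on Learning Theory*, 2013.

[16] G. Lerman and T. Zhang, The sharp phase transition of Tyler's M-estimator for robust subspace recovery, arXiv:2606.06782, 2026.

[17] M. Reineke, Every projective variety is a quiver Grassmannian, *Algebras and Representation Theory*, vol. 16, 2013.

[18] T. W. Anderson and H. Rubin, Statistical inference in factor analysis, *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 5, 1956.

[19] H. Bercovici, C. Foias and A. Tannenbaum, Structured interpolation theory, *Operator Theory: Advances and Applications*, vol. 47, 1990.

[20] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoretical Computer Science*, vol. 47, 1986.

[21] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

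[22] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, vol. 12, 2012.
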